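# Two-Sided Safety for Monotone Chains: Exact Witnesses, and Polynomial Time under Incremental Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based computation of controlled invariants for monotone systems relies on lower-closed specifications, under which a smaller input is never worse. We study a specification with no best input: an output must stay between two bounds forever. The systems are smooth nonlinear cooperative chains of any length $n$. A scalar control and a disturbance that it can override act on the first state, and the last state is constrained. We prove that a state lies outside the maximal robust controlled invariant exactly when a single finite bang-bang trajectory violates the two bounds in a prescribed alternating order. For incrementally exponentially stable chains on a compact box, we give an algorithm that returns either such a trajectory or an eventually periodic strategy that respects the bounds up to $\varepsilon$ forever. Its running time is polynomial in $n$, $1/\varepsilon$, and the regularity and stability constants. Without the chain structure, the same question is NP-hard for stable single-input monotone systems.

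## 1. INTRODUCTION

The maximal robust controlled invariant consists of the states from which a constraint can be enforced forever despite disturbances. For nonlinear systems, general methods compute it on a grid, at a cost exponential in the dimension.

Wafo Wembe and Saoud (2024) show how monotonicity lets trajectories replace the grid in continuous time. Under a lower-closed constraint, only minimal controls and maximal disturbances matter, and a feasible trajectory generates an invariant set. In their coupled tanks, this prevents overflow by turning the pumps off. If a tank must also stay above a minimum level, the reduction is lost. The controller has to switch, the invariant is not lower-closed, and the search for a safe input is nonconvex.

We solve this two-sided problem for *monotone chains*. These are tridiagonal cooperative systems, controlled and disturbed at the first state and constrained at the last, in which the control can override the disturbance. Tanks in series, discretized heat conduction and integrator chains have this structure. The results are as follows.

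1. Every state outside the maximal invariant has a *witness*: one finite trajectory, whose signs alone rule out every controller. Every other state is kept safe by a feedback that reads only the first state and a clock (Theorem 1). No stability or margin is needed.
2. If the chain is incrementally exponentially stable on a compact box, safety over a horizon $O(n\varepsilon^{-2}\log^3(2/\varepsilon))$, for fixed regularity and stability constants, implies safety forever with tolerance $\varepsilon$. A cycle with at most two switches per period suffices (Theorem 2).
3. Under the same assumption, a witness or such a cycle can be computed in time polynomial in $n$, $1/\varepsilon$ and those constants (Theorem 3).
4. For monotone systems with the same stability property but an arbitrary interconnection graph, the question is NP-hard (Proposition 3).

**Related work:** Finite trajectories that certify invariance under lower-closed constraints appear in Sadraddini and Belta (2019), Saoud and Arcak (2024), and Wafo Wembe and Saoud (2024). Galarza-Jimenez et al. (2026) derive barrier certificates from trajectories of discrete-time monotone systems. The grid method of Sonmez et al. (2026) requires a lower-closed constraint and stores $N^{n-1}$ values for $N$ cells per axis. Abate et al. (2009) and Meyer et al. (2016) allow two-sided bounds, but they study invariant boxes rather than the maximal invariant.

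Our tools come from total positivity. That tridiagonal cooperative systems diminish sign changes is due to Schwarz (1970) and Smillie (1984). See also Margaliot and Sontag (2019), and Grussler and Sepulchre (2022) for linear input-output systems. For *linear* operators, matching the switches of a bang-bang function with the alternations of its image is classical in the theory of perfect splines. See Karlin (1975), the theorem of Sattes and its extensions in Pinkus (1981), and Kovalenko (2018) on the half-line. Our witnesses carry that idea to nonlinear robust invariance. The algorithm is in the spirit of the Remez exchange method, and the comparison with time shifts in Theorem 2 is inspired by Kolmogorov (1939).

The polynomial bounds rest on two further facts. The switching times can be moved in one direction only, which bounds the length of the search without a condition number. Also, the durations between switches have small total variation, which forces near-periodicity without a pigeonhole argument in the state space.

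Section 2 fixes notation and Section 3 defines the systems. Section 4 states the results, and Section 5 gives two applications. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the maximum norm and the operator norms it induces, $|\cdot|_1$ for the sum norm, and $a^+=\max(a,0)$. Vectors are ordered componentwise, and $e_1$ is the first basis vector. Signs are identified with $\pm1$, and $\sigma_j=(-1)^{j-1}$.

### 2.2 Sign patterns and total positivity

**Definition 1.** A real function $g$ has *pattern* $(p,\sigma)$ if there are $t_1<\dots<t_p$ with $\sigma\sigma_jg(t_j)>0$ for all $j$. We call $p$ the length of the pattern. The pattern is *at level* $h>0$ if these numbers are all at least $h$, and *above level* $h$ if they all exceed $h$. Vectors are treated as functions of their index.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. Products of TN matrices are TN by the Cauchy–Binet formula. Let $S=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$, of the appropriate size. Cramer's rule gives
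$$
SE^{-1}S\ \text{ has positive entries for every square TP matrix }E. \tag{1}
$$

### 2.3 Continuous-time control systems

Consider $\dot x=f(x,u,d)$ on a product of closed intervals $\mathcal X\subseteq\mathbb R^n$, with $n\ge2$. The control and the disturbance are measurable, with values in real intervals $U=[u_{\min},u_{\max}]$ and $D=[d_{\min},d_{\max}]$. The following is assumed throughout.

**Assumption 1.** The map $f$ is $C^2$ near $\mathcal X\times U\times D$. Solutions starting in $\mathcal X$ exist and stay in $\mathcal X$ for all $t\geq 0$. The set reachable from a given state in bounded time is bounded.

We denote by $\Psi(t,a)$ the transition matrix of the variational equation $\dot z=\partial_xf\,z$ along a trajectory.

## 3. Monotone chains and preliminaries on invariance

### 3.1 Monotone chains

**Definition 2.** The system is a *monotone chain* if it has the form
$$
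\dot x_1=f_1(x_1,x_2,u,d),\qquad \dot x_i=f_i(x_{i-1},x_i,x_{i+1})\quad(2\le i\le n),
$$
with no variable $x_{n+1}$, and the following hold:

- each $f_i$ is nondecreasing in the neighbouring states, and $f_1$ is nondecreasing in $u$ and $d$;
- the control can override the disturbance, that is, on $\mathcal X$,
$$
f^-(x):=f(x,u_{\min},d_{\max})\ \le\ f(x,u_{\max},d_{\min})=:f^+(x). \tag{2}
$$

A monotone chain is control-state monotone (CSM): its trajectories are nondecreasing in the initial state, the control and the disturbance. Condition (2) is automatic when $D$ is a singleton. Couplings may vanish, so cascades are included.

**Definition 3.** A *relay signal* is a piecewise constant function $r$ with values in $\{+,-\}$ and finitely many switches on each bounded interval. Its *relay trajectory* solves $\dot x=f^{r(t)}(x)$. A relay signal on $[0,T]$ has *type* $(p,\sigma)$ if $[0,T]$ splits into $p$ consecutive intervals, called *blocks*, on which $r$ equals $\sigma,-\sigma,\sigma,\dots$. Blocks may have length zero.

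### 3.2 Preliminaries on invariance

After an affine change of $x_n$, a two-sided constraint on the last state takes the form
$$
X_h=\{x\in\mathcal X:\ |x_n|\le h\}.
$$
We take $h=1$ as the specification and use $h=1+\varepsilon$ to express a tolerance. A *feedback* assigns to each $(t,x)$ a nonempty set of allowed controls.

**Definition 4.** A set $K\subseteq X_h$ is a *robust controlled invariant* if each $x_0\in K$ has a feedback with the following property. For every disturbance, the closed loop has a solution from $x_0$ on $[0,\infty)$, and all its solutions from $x_0$ stay in $K$. The union $K_h$ of all such sets is the *maximal* robust controlled invariant.

When $D$ is a singleton, this is the open-loop notion of Wafo Wembe and Saoud (2024).

## 4. Structure and computation of the maximal invariant

### 4.1 Witnesses and the maximal invariant

It is convenient to let the bound on $|x_n|$ be a positive function $w(t)$.

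**Definition 5.** A *witness* for $x_0$ and the bound $w$ is a relay signal of some type $(p,\sigma)$, $p\geq1$, on an interval $[0,T]$, such that along its trajectory from $x_0$ the function $x_n/w$ has pattern $(p,-\sigma)$ above level $1$. If no bound is named, $w\equiv1$.

A witness of type $(1,-)$ says that the least control exceeds the upper bound under the greatest disturbance. This is the usual test for a lower-closed constraint. A witness of type $(2,-)$ pushes down and then up, yet violates first the upper bound and then the lower one.

**Proposition 1.** *If a state of a monotone chain has a witness on $[0,T]$ for the bound $w$, then there is a disturbance under which every control violates $|x_n|\le w$ somewhere on $[0,T]$.*

Witnesses turn out to be the only obstruction.

**Theorem 1.** *For a monotone chain and $x_0\in\mathcal X$, the following are equivalent:*

*(i) $x_0\in K_1$;*

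*(ii) for every disturbance, some control keeps the trajectory from $x_0$ in $X_1$ forever;*

*(iii) $x_0$ has no witness;*

*(iv) some relay trajectory $x^*$ from $x_0$ stays in $X_1$ forever.*

*Moreover, for any relay trajectory $x^*$ from $x_0$, the feedback*
$$
u=u_{\min}\ \text{ if }x_1>x_1^*(t),\qquad u=u_{\max}\ \text{ if }x_1<x_1^*(t),\qquad u\in U\ \text{ otherwise} \tag{3}
$$
*has $x^*$ as its only closed-loop solution from $x_0$, whatever the disturbance.*

By rescaling, the theorem applies to every $X_h$. Having a witness is an open condition on $x_0$, so $K_1$ is closed. By (ii), knowing the whole disturbance in advance does not enlarge $K_1$. By (iv), the reference trajectory never needs infinitely many switches in finite time, even on the boundary of $K_1$.

### 4.2 Relay cycles and robust controlled invariance

We now look for a finite certificate of safety.

**Assumption 2.** There is a known integer $\Lambda\ge2$ such that $\mathcal X\subseteq[-\Lambda,\Lambda]^n$, the norms of $f$, $\partial_xf$ and $\partial_x^2f$ are at most $\Lambda$, and along every trajectory
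$$
|\Psi(t,a)|\le\Lambda e^{-(t-a)/\Lambda}\qquad(t\ge a).
$$

For $\varepsilon\in(0,1]$, set
$$
P=\big\lceil\Lambda\ln(2\Lambda^3/\varepsilon)\big\rceil,\qquad T_\varepsilon=\big\lceil10^7\,n\,\Lambda^{16}P^3\varepsilon^{-2}\big\rceil. \tag{4}
$$

**Theorem 2.** *Consider a monotone chain satisfying Assumption 2, and let $\varepsilon\in(0,1]$. Every $x_0\in\mathcal X$ has at least one of the following:*

*(a) a witness on $[0,T_\varepsilon]$, in which case $x_0\notin K_1$;*

*(b) a relay signal whose trajectory stays in $X_{1+\varepsilon}$ forever, and which from some time $t\le T_\varepsilon$ on is constant or periodic with two blocks per period. In this case $x_0\in K_{1+\varepsilon}$.*

*In particular, if for every disturbance $x_0$ can be kept in $X_1$ until time $T_\varepsilon$, then $x_0\in K_{1+\varepsilon}$.*

Certificate (b) plays the role that feasible trajectories play for lower-closed constraints.

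### 4.3 Computation of the certificates

Fix $x_0$, a horizon $T\ge1$, a Lipschitz bound $w:[0,T]\to[1,2]$ and a tolerance $\theta\in(0,1)$. Assumption 2 is not needed for the finite-horizon algorithm. We use instead a constant $L\ge2$ that bounds:

- the norms of $f$, $\partial_xf$ and $\partial_x^2f$ on a box in $\mathcal X$ containing all states reachable from $x_0$ by time $T$;
- $|\Psi(t,a)|$ for $0\le a\le t\le T$, and the Lipschitz constant of $x_n/w$, along relay trajectories from $x_0$.

Such a constant exists by Assumption 1.

For switching times $s=(s_1,\dots,s_k)$ with $0=s_0\le s_1\le\dots\le s_k\le T$, let $r_s$ be the corresponding relay signal of type $(k+1,+)$. Let $x^s$ be its trajectory from $x_0$, let $\Psi^s$ be the transition matrix along $x^s$, and put $y_s=x_n^s/w$. Define
$$
\Gamma_s(t,a)=\Psi^s_{n1}(t,a)\,\frac{(f_1^+-f_1^-)(x^s(a))}{w(t)}\quad(a\le t),\qquad\Gamma_s(t,a)=0\quad(a>t).
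$$
We call $r_s$ *tight* if $|y_s|\le1+\theta$ on $[0,T]$ and $y_s$ has pattern $(k,+)$ at level $1$.

Set
$$
C=16L^6T,\qquad N=1+\lceil LT/2\rceil,\qquad\eta=\frac{\theta}{16CNT},
$$
and take a uniform grid $0=\tau_1<\dots<\tau_m=T$ with $m=1+\lceil T/\eta\rceil$.

**Algorithm 1 (sweep).** Start with $k=0$ and a vector $Y\in\mathbb R^m$ within $\eta$ of $(y_s(\tau_i))_i$. At each iteration, put $H=|Y|$ and execute the first rule that applies.

1. If $H\le1+\theta/2$, return $r_s$ as tight.
2. If $Y$ has pattern $(k+1,-)$ at level $H$, return $r_s$ as a witness.
3. If $s_j-s_{j-1}<\eta$ for some $1\le j\le k$, replace $s_j$ by $s_{j-1}$ and return $r_s$ as a witness.
4. If $Y$ has pattern $(k+1,+)$ at level $H$, append the switching time $T$ to $s$ and increase $k$ by one.
5. Otherwise, choose a TP matrix $B$ whose entries are within $\eta$ of $(\Gamma_s(\tau_i,s_l))_{i,l}$. Solve the linear program
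$$
\min_{\delta\in\mathbb R^k}\ |Y-BS\delta|\quad\text{subject to}\quad\textstyle\sum_l\delta_l\le\eta, \tag{5}
$$
and replace $(s,Y)$ by $(s-\delta,\ Y-BS\delta)$.

The vector $Y$ is a running prediction of the output. It is never reset to the true output, so it keeps its alternations exactly. Although (5) imposes no sign on $\delta$, its solutions are nonnegative. Switches therefore enter at time $T$ and only move to the left.

**Proposition 2.** *For every monotone chain, Algorithm 1 is well defined and stops within $NT/\eta+2N+2$ iterations. It correctly returns a tight signal or a witness for the bound $w$.*

For the complexity statements, the data are rational. We assume that $f^\pm$ and their Jacobians can be evaluated at rational points to $b$ bits in time polynomial in $b$ and the input length.

**Theorem 3.** *For monotone chains satisfying Assumption 2, a certificate (a) or (b) of Theorem 2 can be computed deterministically in time polynomial in $n$, $\Lambda$, $1/\varepsilon$ and the input length. In particular, the cases $x_0\in K_1$ and $x_0\notin K_{1+\varepsilon}$ can be distinguished within that time.*

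Monotonicity and stability alone do not give this conclusion, unless P = NP.

**Proposition 3.** *Consider disturbance-free CSM systems with a scalar control that satisfy Assumptions 1 and 2, with $\Lambda$ bounded by a suitable fixed polynomial in $n$. For this class, distinguishing $x_0\in K_1$ from $x_0\notin K_{9/8}$ is NP-hard.*

## 5. Applications

**Tanks in series.** Let $q_i(x_i)=c_i\sqrt{x_i}$ with $c_i>0$, and consider
$$
\dot x_1=u+d-q_1(x_1),\qquad\dot x_i=q_{i-1}(x_{i-1})-q_i(x_i).
$$
The last level must stay in a prescribed interval. Suppose that $d_{\max}-d_{\min}\le u_{\max}-u_{\min}$, and that $u+d$ always lies in $[a,b]$ with $a>0$. The box $\{a\le q_i(x_i)\le b\text{ for all }i\}$ is invariant, and on it the system is a monotone chain.

Let $\mu>0$ be a lower bound for the derivatives $q_i'$ on this box. Along the variational equation,
$$
\frac{d}{dt}\sum_i(n+1-i)|z_i|\le-\sum_iq_i'|z_i|\le-\frac\mu n\sum_i(n+1-i)|z_i|.
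$$
For fixed parameter ranges, Assumption 2 therefore holds with $\Lambda=O(n^2)$. Two-sided level safety is thus decided, up to $\varepsilon$, in time polynomial in $1/\varepsilon$ and the number of tanks. The coupled tanks of Wafo Wembe and Saoud (2024) are the case $n=2$, once the second pump and the leak are removed and the inflow is kept positive.

**The two bounds cannot be treated separately.** Consider $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$ with $|u|\le1$ and $x_0=(-3,27/8,-1)$. The control $u\equiv1$ gives
$$
x_3(t)=-1+t(t-9/2)^2/6\ \ge\ -1.
$$
The control $u\equiv-1$ gives $x_3(t)\le-1+27t/8-3t^2/2<1$. So each bound can be enforced alone.

Now apply $-1$ on $[0,1/10)$ and $+1$ afterwards. For $t\ge1/10$, this lowers the displayed output by $(t^3-(t-1/10)^3)/3$. Hence $x_3(3/2)>1$ and $x_3(9/2)<-1$. This is a witness of type $(2,-)$, so no control enforces both bounds.

## 6. Conclusion

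For monotone chains, single trajectories describe the maximal robust controlled invariant of a two-sided output constraint exactly. Under incremental exponential stability, they also decide membership up to a tolerance in polynomial time, with a finite certificate for either answer.

The algorithm answers membership queries and does not list the whole set. Its constants have not been optimized, and it has not been tested numerically. Constraints on intermediate states and disturbances entering further down the chain are not covered.

## Appendix A. Sign changes along monotone chains

Let $x$ and $\tilde x$ be trajectories with inputs $(u,d)$ and $(\tilde u,\tilde d)$. Their difference $z=x-\tilde x$ satisfies
$$
\dot z=A(t)z+e_1v(t),\qquad v=f_1(\tilde x,u,d)-f_1(\tilde x,\tilde u,\tilde d). \tag{6}
$$
Here $A$ is the average of $\partial_xf(\cdot,u,d)$ over the segment from $\tilde x$ to $x$. It is tridiagonal, with nonnegative off-diagonal entries. If $x,\tilde x$ are relay trajectories with signals $r,\tilde r$, then (2) gives $rv\ge0$, and $v=0$ wherever $r=\tilde r$.

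The next lemma is the classical variation diminishing property, in the form we need.

**Lemma 1.** *Let $\dot z=Az+e_1v$ on a compact interval. Assume that $A$ and $v$ are bounded and measurable, and that $A$ is tridiagonal with nonnegative off-diagonal entries. Suppose that the interval is split into finitely many consecutive pieces, on each of which $v\ge0$ or $v\le0$.*

*(i) If $z$ starts at $0$ and there are $p$ pieces, with weak signs $\sigma,-\sigma,\dots$, then $z_n$ has no pattern $(p,-\sigma)$.*

*(ii) If $v$ vanishes almost everywhere on all but at most $p$ pieces, then every pattern of $z_n$ has length at most $n+p$.*

*(iii) Let $\Psi$ be the transition matrix of $A$, and set $\Psi_{n1}(t,a)=0$ for $a>t$. For nondecreasing sequences $(\tau_i)$ and $(a_l)$, the matrix $(\Psi_{n1}(\tau_i,a_l))_{i,l}$ is TN.*

*Proof.* Consider four operations on a finite list of numbers: multiplying an entry by a positive number, duplicating an entry in place, deleting an entry, and adding a nonnegative multiple of an entry to a neighbour. Each has a TN matrix.

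None of them creates a pattern. This is clear for the first three. For the fourth, suppose that a pattern uses the modified entry, and that this entry did not have the required sign before. Then the neighbour that was added has that sign. The neighbour is not in the pattern, since consecutive terms of a pattern have opposite signs. It can therefore replace the modified entry.

Take a fine partition that refines the pieces and contains a prescribed finite set of sample times. On each step $J$, put $\bar A=\int_JA$ and $\bar v=\int_Jv$, and update $z$ as follows. Multiply each $z_i$ by $1+\bar A_{ii}>0$. Add $\bar A_{ij}z_j$ to $z_i$, successively for all pairs with $|i-j|=1$. Finally add $\bar v$ to $z_1$. The homogeneous part of this update is $I+\bar A+O(|J|^2)$, so the scheme converges to the solution as the mesh tends to zero.

Maintain the list
$$
(\text{past samples of }z_n;\ \ z_n,z_{n-1},\dots,z_1;\ \ \text{future values of }\bar v),
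$$
with the samples and the future values in chronological order. Every update consists of the four operations. A sample is recorded by duplicating $z_n$, a value $\bar v$ is deleted once used, and the state is deleted at the end.

A pattern of $z_n$ consists of strict inequalities, so it persists in the scheme for fine partitions. It must then occur in the initial list. In case (i), that list has no pattern $(p,-\sigma)$. In case (ii), a pattern uses at most $n$ state entries and one entry from each of $p$ pieces.

Finally, the matrix taking the values $\bar v$ to the samples is a submatrix of a product of TN matrices. Selecting rows and columns in nondecreasing order and passing to the limit gives (iii). No ambiguity arises at $a=t$, because $\Psi_{n1}(t,t)=0$ for $n\ge2$. ∎

## Appendix B. Proofs

**Proof of Proposition 1.** Let the witness $r$ have type $(p,\sigma)$ and trajectory $x^*$. Choose $d=d_{\min}$ where $r=+$, and $d=d_{\max}$ where $r=-$. Let $x$ be the trajectory under this disturbance and any control. Then $z=x-x^*$ satisfies (6) with $z(0)=0$ and $rv\le0$.

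By Lemma 1(i), $z_n$ has no pattern $(p,\sigma)$. If $|x_n|\le w$ held throughout, the $p$ violations of $x^*$ would give $z_n$ exactly that pattern. ∎

We prove Proposition 2 next, since the theorems use it. It requires two lemmas.

**Lemma 2.** *For ordered switching vectors $s,s'\in[0,T]^k$ and all $t\in[0,T]$,*
$$
|x^{s'}(t)-x^s(t)|\le2L^2|s'-s|_1,
$$
$$
\Big|y_{s'}(t)-y_s(t)-\sum_l\sigma_l(s_l'-s_l)\Gamma_s(t,s_l)\Big|\le C|s'-s|_1^2.
$$

*Proof.* By continuity, we may assume that both vectors are strictly ordered and have no entry equal to $t$. The derivative of $x^s(t)$ with respect to $s_l$ is $\sigma_l\Psi^s(t,s_l)(f^+-f^-)(x^s(s_l))$ if $s_l<t$, and zero if $s_l>t$. Its norm is at most $2L^2$. Integrating along the segment from $s$ to $s'$ gives the first bound.

Put $\mu=|s'-s|_1$. The two signals differ on a set of measure at most $\mu$. The Jacobians along the two trajectories therefore satisfy
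$$
\int_0^T|A^s-A^{s'}|\le2L^3T\mu+2L\mu\le4L^3T\mu.
$$
Variation of constants gives $|\Psi^s-\Psi^{s'}|\le4L^5T\mu$. Hence
$$
|\Gamma_s(t,a)-\Gamma_{s'}(t,a)|\le(8L^6T+4L^4)\mu.
$$
The function $a\mapsto\Gamma_s(t,a)$ is $4L^3$-Lipschitz, including across $a=t$, where it vanishes. Thus each derivative $\partial y_s(t)/\partial s_l=\sigma_l\Gamma_s(t,s_l)$ is $C$-Lipschitz in $s$ for the sum norm. Integrating along the segment gives the second bound. ∎

**Lemma 3.** *Let $B$ be an $m\times k$ TP matrix with $m>k\ge1$, and let $Y$ have pattern $(k,+)$ at level $H=|Y|$. Let $\delta$ solve (5), and put $Y'=Y-BS\delta$ and $H'=|Y'|$. Then $\delta\ge0$. If $H'>0$, then $Y'$ has pattern $(k,+)$ at level $H'$. If moreover $\sum_l\delta_l<\eta$, then $Y'$ has a pattern of length $k+1$ at level $H'$.*

*Proof.* Since $0$ is feasible, $H'\le H$. Let $E$ consist of the $k$ rows of $B$ on which $Y$ realizes its pattern. On the $j$-th of these rows, $\sigma_j(Y-Y')\ge H-H'\ge0$. Thus $SES\delta\ge0$, and (1) gives $\delta\ge0$.

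Suppose $H'>0$. The optimality conditions give $\mu\in\mathbb R^m$ and $\kappa\ge0$ such that
$$
|\mu|_1=1,\qquad Y_i'=H'\operatorname{sign}\mu_i\ \text{ whenever }\mu_i\ne0,\qquad(B^\top\mu)_l=\kappa\sigma_l,
$$
with $\kappa=0$ if $\sum_l\delta_l<\eta$. Group the nonzero entries of $\mu$ into $p$ maximal runs of equal sign.

If $p\ge k+1$, then $Y'$ has a pattern of length $k+1$ at level $H'$. Any such pattern contains the pattern $(k,+)$, so both claims hold.

Suppose $p\le k$. Write $\mu=W\alpha$, where the $j$-th column of $W$ holds the absolute values of the $j$-th run, and $\alpha\in\{\pm1\}^p$ alternates. By Cauchy–Binet, the $k\times p$ matrix $B^\top W$ is TP. Let $E_l$ consist of its $p$ consecutive rows starting at row $l$. Then
$$
S\alpha=\kappa\sigma_l\,(SE_l^{-1}S)(1,\dots,1)^\top.
$$
By (1), this forces $\kappa>0$ and $\alpha_1=\sigma_l$. If $p<k$, both $l=1$ and $l=2$ would be allowed, a contradiction. So $p=k$ and $\alpha_1=+$, which gives the pattern $(k,+)$. Since $\kappa>0$, we have $\sum_l\delta_l=\eta$ in this case. ∎

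**Proof of Proposition 2.**

*The matrix $B$ exists.* By Lemma 1(iii) and (2), the matrix $(\Gamma_s(\tau_i,s_l))$ is TN. TP matrices are dense among TN matrices (Whitney, 1952). We recall the standard construction, which is also needed for Theorem 3.

For $0<q<1$, the Gaussian matrices $Q=(q^{(i-j)^2})$ are TP, and they tend to the identity as $q\to0$. If $M$ is TN of rank $a$, then by Cauchy–Binet all minors of $QMQ$ of order at most $a$ are positive. If the rank is not full, adding a positive number to the $(1,1)$ entry of $QMQ$ keeps it TN and raises its rank by one. At most $k$ such rounds, followed by a last multiplication on both sides, give a TP matrix as close to $M$ as desired.

*Invariants.* We show that at the start of every iteration:

- (I1) $s$ is ordered in $[0,T]$, and $k\le N$;
- (I2) $Y$ has pattern $(k,+)$ at level $|Y|$, which is vacuous for $k=0$;
- (I3) $|Y_i-y_s(\tau_i)|\le\eta+(C+1)\eta\sum_l(T-s_l)$ for all $i$.

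They hold initially. By (I1), the error in (I3) is at most $2CNT\eta=\theta/8$. Note also that $m>N$, and that $L\eta$ and $(2L^2+1)\eta$ are at most $\theta/16$.

If rule 4 applies, then $H>1+\theta/2$, so $y_s$ has a pattern of length $k+1$ above level $1$. Since $y_s$ is $L$-Lipschitz, $2k\le LT$, and thus $k+1\le N$. Appending $T$ changes neither $y_s$ nor the sum in (I3). The invariants are preserved.

If rule 5 applies, then $k\ge1$, since for $k=0$ one of rules 1, 2 and 4 applies. Lemma 3 gives $\delta\ge0$, so $|\delta|_1\le\eta$. Rule 3 did not apply, so $s-\delta$ is ordered and nonnegative. The entries of $B$ are at most $2L^2+1$, so $H'\ge H-\theta/16>0$. Lemma 3 now gives (I2). By Lemma 2, the error grows by at most $C|\delta|_1^2+\eta|\delta|_1\le(C+1)\eta|\delta|_1$, which gives (I3).

*Termination.* The quantity $\sum_l(T-s_l)$ never decreases and is at most $NT$. So at most $NT/\eta$ executions of rule 5 have $\sum_l\delta_l=\eta$. By Lemma 3, every other execution is followed by a return or by rule 4. Rule 4 is executed at most $N$ times. This gives the stated bound.

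*Correctness.* At rule 1, we have $|y_s|\le1+\theta/2+\theta/8+\theta/16\le1+\theta$ on all of $[0,T]$. If $k\ge1$, the preceding iteration executed rule 5, so $H\ge1+\theta/2-\theta/16$. By (I2) and (I3), $y_s$ has pattern $(k,+)$ at level $1$. Thus $r_s$ is tight.

At rule 2, the signal has type $(k+1,+)$, and $y_s$ has pattern $(k+1,-)$ above level $1$. It is a witness.

At rule 3, one of the first $k$ blocks is removed. The new signal has type $(k,-)$ if $j=1$. Otherwise it has type $(k-1,+)$, and hence also type $(k,-)$ with an empty first block. By Lemma 2, its output differs from the old one by at most $\theta/16$. The output therefore has pattern $(k,+)$ at level $1+\theta/2-\theta/8-\theta/16>1$, and the signal is a witness. ∎

**Proof of Theorem 1.** The implication (i)⇒(ii) is immediate, and (ii)⇒(iii) follows from Proposition 1.

*Proof of (iii)⇒(iv).* For an integer $T\ge3$, run Algorithm 1 twice with $\theta=1/T$. Use $w\equiv1$ in the first run and $w\equiv1+2/T$ in the second. A witness for either bound is a witness for the bound $1$, so both runs return tight signals.

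The first run gives a relay trajectory $x^\circ$ with $|x_n^\circ|\le1+1/T$. The second gives switching times $s_1,\dots,s_k$ and times $t_1<\dots<t_k$ with
$$
\sigma_jx_n^s(t_j)\ge1+2/T,\qquad|x_n^s|\le(1+2/T)(1+1/T)\ \text{ on }[0,T].
$$

Fix $\tau<T$. Let $a$ be the number of switching times in $[0,\tau]$, and $b$ the number of times $t_j$ there. On $[\tau,T]$, the function $x_n^s-x_n^\circ$ has a pattern of length $k-b$. The corresponding input $v$ in (6) has constant weak sign on each of $k-a+1$ pieces. Lemma 1(ii) gives $k-b\le n+k-a+1$, that is, $a\le n+1+b$.

Let $M_\tau$ bound the speed of all trajectories from $x_0$ up to time $\tau$. Then $b\le1+M_\tau\tau/2$. So the number of switches in $[0,\tau]$ is bounded independently of $T$.

Put $s_j=\infty$ for $j>k$, and let $T\to\infty$ along a subsequence on which every $s_j$ converges in $[0,\infty]$. The limits define a relay signal with finitely many switches on each bounded interval. The signals converge to it locally in $L^1$, so by Gronwall's inequality the trajectories converge locally uniformly. The limit trajectory satisfies $|x_n|\le1$ for all time.

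*The feedback, and (iv)⇒(i).* For every $d\in D$,
$$
f_1(x,u_{\min},d)\le f_1^-(x)\le f_1^+(x)\le f_1(x,u_{\max},d).
$$
So for almost every $t$ there is $u\in U$ with $f_1(x^*(t),u,d(t))=\dot x_1^*(t)$. The least such $u$ is measurable in $t$. Hence $x^*$ is a closed-loop solution of (3).

Let $x$ be any closed-loop solution from $x_0$, and put $z=x-x^*$. Where $z_1>0$, we have $\dot z_1\le f_1^-(x)-f_1^-(x^*)$. Where $z_1<0$, we have $\dot z_1\ge f_1^+(x)-f_1^+(x^*)$. The other equations contain no input. Thus $\frac d{dt}|z|_1\le c|z|_1$ almost everywhere, with $c$ constant on each bounded interval, and so $z\equiv0$.

Every point of a trajectory as in (iv) again satisfies (iv). The set of states satisfying (iv) is therefore a robust controlled invariant. ∎

**Proof of Theorem 2.** Write $T=T_\varepsilon$, and note that $T\ge4P\geq 4$.

*Step 1: a trajectory that alternates in a slowly narrowing band.* Run Algorithm 1 with bound $1$ and tolerance $\varepsilon/16$. If it returns a witness, (a) holds. Otherwise it gives a relay trajectory $x^\circ$ with $|x_n^\circ|\le1+\varepsilon/16$ on $[0,T]$. Run it again with
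$$
w(t)=1+\frac\varepsilon8\Big(2-\frac tT\Big),\qquad\theta=\frac{\varepsilon}{16\Lambda T}.
$$
The feedback (3) reproduces $x^\circ$ under every disturbance, so Proposition 1 excludes a witness for $w$. We obtain a relay trajectory $x$ with $k$ switching times, and times $t_1<\dots<t_k$, such that
$$
\sigma_jx_n(t_j)\ge w(t_j),\qquad|x_n|\le w+2\theta\le1+\varepsilon/2\ \text{ on }[0,T]. \tag{7}
$$
Since $|\dot x_n|\le\Lambda$, we have $k+1\le2+\Lambda T/2\le\Lambda T$. Let $I_1,\dots,I_{k+1}$ be the closed blocks, and $\ell_1,\dots,\ell_{k+1}$ their lengths.

Suppose that a block starting at time $a$ has length at least $P$. Hold its sign forever. Then $\dot x(t)=\Psi(t,a)\dot x(a)$, so after time $a+P$ the state moves by at most $\Lambda^3e^{-P/\Lambda}\le\varepsilon/2$. This gives (b). Assume from now on that every $\ell_j<P$.

*Step 2: comparison with time shifts.* For $c\in(0,T)$, let $\nu(c)$ be the number of indices $j$ such that $I_j+c\subseteq I_l$ for some $l>j$ of the same parity as $j$. We claim that
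$$
\nu(c)\le2n+2\qquad\text{for }c>1/\Lambda. \tag{8}
$$

Put $z=x-x(\cdot+c)$ on $[0,T-c]$, and $z=x-x^\circ$ on $(T-c,T]$. We have $w(t)-w(t+c)=\varepsilon c/(8T)>2\theta$ and $|x^\circ_n|<w$. So (7) gives $\sigma_jz_n(t_j)>0$ for all $j$.

On each of the two intervals, $z$ satisfies (6) with $\sigma_jv\ge0$ on $I_j$. Cutting at $T-c$ divides the blocks into at most $k+2$ pieces. The blocks counted by $\nu(c)$ lie in $[0,T-c]$, and $v$ vanishes almost everywhere on them. Applying Lemma 1(ii) to both intervals and adding gives $k\le2n+k+2-\nu(c)$. This proves (8).

The set of $c$ with $I_j+c\subseteq I_l$ has measure $(\ell_l-\ell_j)^+$. For fixed $j$ and different $l$, these sets have disjoint interiors. For $c\le1/\Lambda$, we use $\nu(c)\le k+1\le\Lambda T$. Integrating over $c$ gives
$$
\sum_{j<l,\ l-j\text{ even}}(\ell_l-\ell_j)^+\le(2n+3)T\le4nT. \tag{9}
$$

*Step 3: the block lengths have small variation.* For $a\in[0,P]$, let $\omega(a)$ be the number of indices $j$ with $\ell_j\le a<\ell_{j+2}$. Any two such indices $j\le j'$ of equal parity give a pair $(j,l)=(j,j'+2)$ with $\ell_j\le a<\ell_l$. There are at least $\omega(a)^2/4$ of these pairs.

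Integrating in $a$ and using (9) gives $\int_0^P\omega^2\le16nT$. By the Cauchy–Schwarz inequality,
$$
\sum_j(\ell_{j+2}-\ell_j)^+=\int_0^P\omega\le4\sqrt{nTP}.
$$
Within each parity class, the total decrease exceeds the total increase by at most $P$. Therefore
$$
V:=\sum_j|\ell_{j+2}-\ell_j|\le8\sqrt{nTP}+2P. \tag{10}
$$

*Step 4: some cycle almost closes.* Let $\Phi(t,\xi,r)$ be the relay trajectory from $\xi$ with signal $r$, and define
$$
\rho(\xi,\xi')=\sup_{r,\ t\ge0}e^{t/\Lambda}|\Phi(t,\xi,r)-\Phi(t,\xi',r)|.
$$
By Assumption 2 and the convexity of $\mathcal X$, this is a metric with $|\xi-\xi'|\le\rho(\xi,\xi')\le\Lambda|\xi-\xi'|$. Following a common relay signal for time $t$ multiplies $\rho$ by at most $e^{-t/\Lambda}$.

For $1\le i\le\lfloor(k+1)/2\rfloor$, let *cycle* $i$ consist of the blocks $I_{2i-1}$ and $I_{2i}$. Let $p_i\le2P$ be its duration, $F_i$ its state transition map, and $\xi_i$ the state at its start, so that $\xi_{i+1}=F_i(\xi_i)$. Put
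$$
q_i=1-e^{-p_i/\Lambda},\qquad g_i=\rho(\xi_i,\xi_{i+1}).
$$
Changing the length of a block by $h$ moves the final state by at most $\Lambda^2|h|$. Comparing both $\xi_{i+1}$ and $\xi_{i+2}$ with $F_i(\xi_{i+1})$ therefore gives
$$
g_{i+1}\le(1-q_i)g_i+\Lambda^3\big(|\ell_{2i+1}-\ell_{2i-1}|+|\ell_{2i+2}-\ell_{2i}|\big).
$$
Also $g_1\le2\Lambda^2P$. Summing, and using (10) and $T\ge4P$, we obtain
$$
\sum_iq_ig_i\le\Lambda^3(2P+V)\le10\Lambda^3\sqrt{nTP}.
$$

Call a cycle *long* if $p_i\ge1/(2\Lambda)$. A long cycle has $q_i\ge1/(4\Lambda^2)$. The cycles cover a time of at least $T-P\ge3T/4$. There are at most $\Lambda T/2$ of them, so those that are not long cover at most $T/4$. Hence at least $T/(4P)$ cycles are long. One of them satisfies
$$
|\xi_{i+1}-\xi_i|\le g_i\le160\,\Lambda^5P^{3/2}\sqrt{n/T}\le\frac{\varepsilon}{16\Lambda^3}, \tag{11}
$$
where the last inequality follows from (4).

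*Step 5: repeating the cycle.* Take any long cycle with $|\xi_{i+1}-\xi_i|\le\varepsilon/(8\Lambda^3)$. Follow $x$ until this cycle starts, and then repeat the cycle forever. For every $b\ge0$,
$$
\rho(F_i^b(\xi_i),\xi_i)\le g_i\sum_{j\ge0}(1-q_i)^j=\frac{g_i}{q_i}\le\frac\varepsilon2.
$$
Each repetition thus stays within $\varepsilon/2$ of the first one. By (7), the trajectory stays in $X_{1+\varepsilon}$, which gives (b).

The conclusions about $K_1$ and $K_{1+\varepsilon}$ follow from Theorem 1. The last assertion follows because its hypothesis excludes (a), by Proposition 1. ∎

**Proof of Theorem 3.** Follow the proof of Theorem 2. Both runs of Algorithm 1 may use $L=2\Lambda$. Then $T$, $1/\theta$, $1/\eta$, $m$ and the number of iterations are polynomial in $n$, $\Lambda$ and $1/\varepsilon$. The factor of two between (11) and Step 5 allows a suitable cycle to be selected from approximate states. It remains to carry out the iterations in rational arithmetic.

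*Simulation.* Only inverse-polynomial accuracy is needed. Round the switching times down to a grid of step $h$ that refines $(\tau_i)$. Apply Euler's method, with rounding at precision $h^2$ and projection onto the box $\mathcal X$. Local errors are amplified by at most $\Lambda$, by Assumption 2. Together with Lemma 2, this bounds the total error by $h$ times a polynomial in $\Lambda$ and $T$.

*The matrix $B$.* Apply the scheme in the proof of Lemma 1 to rational approximations of the Jacobians along the simulated trajectory. Replace any negative approximation of an off-diagonal entry, or of $f_1^+-f_1^-$, by zero. After scaling rows and columns as in the definition of $\Gamma_s$, this gives a rational matrix that is exactly TN.

The differences between the one-step matrices and the true one-step transition matrices sum to at most $h$ times a polynomial in $n,\Lambda,T$. The true transition matrices have norm at most $\Lambda$. By the discrete Gronwall inequality, an inverse-polynomial $h$ therefore gives entrywise error at most $\eta/2$. The construction in the proof of Proposition 2, with inverse-polynomial dyadic parameters, then gives a rational TP matrix within a further $\eta/2$. Its bit length is polynomial, uniformly over the iterations.

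*The linear programs.* Compute an exact basic optimal solution of (5) in polynomial time. By Cramer's rule, each update multiplies the common denominator of $s$, $Y$ and $\eta$ by an integer whose bit length is polynomial in that of $B$. The total bit length therefore remains polynomial. Each pattern test is a single scan of $Y$. ∎

**Proof of Proposition 3.** We reduce from Independent Set. Let a graph have vertices $1,\dots,m$ and edge set $\mathcal E$, and let $k\le m$ be the required size. We first build a time-varying system with $U=[0,1]$.

Take nonnegative $C^2$ functions $\varphi_1,\dots,\varphi_m$ with disjoint supports in $(0,1)$ and $\int e^t\varphi_i(t)\,dt\ge1$. Take $C^2$ functions $\alpha,\beta$ with range $[0,1]$, supported in $(1,2)$ and $(2,3)$ respectively. All of these can be chosen piecewise polynomial in $e^{-t}$, with $C^2$ norms polynomial in $m$. Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Starting from zero, let
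$$
\dot z_i=-z_i+\varphi_i(t)u,\qquad\dot y=\gamma(\psi-y),
$$
where $b_i=\chi(e^tz_i)$ and
$$
\psi=\alpha(t)\Big(\frac78+\sum_{ij\in\mathcal E}b_ib_j\Big)+\beta(t)\Big(-\frac78+\sum_ib_i-k\Big).
$$
The constrained state is $y$.

For $t\ge1$, the vector $b\in[0,1]^m$ is constant, and the control can make it any vector in $\{0,1\}^m$. Since $\psi(0)=0$ and $|\dot\psi|=O(m^2)$, a choice $1\le\gamma=O(m^2)$ ensures $|y-\psi|\le1/8$ at all times.

If there is an independent set of size $k$, its indicator vector gives $|\psi|\le7/8$, and so $|y|\le1$ forever.

Conversely, suppose that $|y|\le9/8$ forever. Then $|\psi|\le5/4$. Evaluating at the maxima of $\alpha$ and $\beta$ gives
$$
\sum_ib_i-\sum_{ij\in\mathcal E}b_ib_j\ge k-\tfrac34.
$$
The left side is multilinear, so its maximum over the cube is an integer attained at a vertex. That maximum is at least $k$. Deleting one endpoint of each edge inside the corresponding vertex set leaves an independent set of size at least $k$.

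To make the system autonomous and CSM, add states with $\dot p=-p$ and $\dot q=-q$, starting from $p=1$ and $q=-1$. Replace $e^{-t}$ by $p$. The quotient $z_i/p$ matters only where $p\ge e^{-3}$, and $\chi'$ is supported in $[0,1]$, so the derivatives with respect to $p$ are polynomially bounded. Add $\gamma'(p+q)$ to the equations for $z_i$ and $y$, where $\gamma'$ exceeds that bound. All off-diagonal derivatives and all derivatives with respect to $u$ are now nonnegative. The trajectories from the given initial state are unchanged, because $p+q\equiv0$ along them.

The system has three feed-forward layers, $(p,q)$, $z$ and $y$. Its Jacobian has diagonal entries at most $-1$ and polynomially bounded couplings. It therefore has an invariant box of polynomial size, on which $|\Psi(t,a)|\le\operatorname{poly}(m)\,e^{-(t-a)/2}$. Assumptions 1 and 2 hold with $\Lambda$ polynomial in $n=m+3$. ∎
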